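\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\CC}{\mathbf{C}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{The least dimension of a binary cyclic orbitope:\\ Ingleton's rank problem for almost all lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cyclic shifts of a nonconstant vector in $\{-1,1\}^\ell$ span an orbitope whose dimension is one less than the rank of the corresponding $0/1$ circulant matrix. The least such rank, over vectors with $\ell$ distinct shifts, was studied by Ingleton in 1956. Kilpatrick and Bulutoglu used his bound for $\ell=pq^\beta$ in their work on Legendre pairs. We determine the least rank exactly for a set of lengths of natural density one, by an explicit recursion on the prime factors of $\ell$. For every odd $\ell$ with $m\ge2$ distinct prime factors, we prove Ingleton's bound and decide whether it is attained. It is attained when every prime factor is at least $2m-1$, and hence whenever $m=2$. We also treat vectors with coordinate sum $-1$, the normalization used for Legendre pairs. For these we find the least rank exactly under the same condition on the prime factors, and asymptotically for almost all odd $\ell$.
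\end{abstract}

\section{Introduction}

Two vectors $\uu,\vv\in\{-1,1\}^\ell$ form a \emph{Legendre pair} (LP) if their periodic autocorrelations add up to $-2$ at every nonzero shift. Such a pair yields a Hadamard matrix of order $2\ell+2$~\cite{FGS}. Its length is odd, and signs can be chosen so that
\begin{equation}\label{eq:sum}
\1^\top\uu=\1^\top\vv=-1.
\end{equation}
To find out which further linear equations can be imposed on the search for an LP, Kilpatrick and Bulutoglu~\cite{KB} studied
\[
D(\uu)=\dim(\Conv(\Z_\ell\,\uu)),
\]
the dimension of the \emph{orbitope} spanned by the cyclic shifts of $\uu$. They conjectured that $D(\uu)=\ell-1$ for both members of an LP. Several of their lower bounds use only that $\uu$ has entries $\pm1$ and satisfies~(\ref{eq:sum}). This leads to the question of how small $D(\uu)$ can be for a binary vector of a given length.

Let $\CC_\uu$ be the circulant matrix with first row $\uu$. Following Ingleton~\cite{Ing}, call $\uu$ \emph{non-recurrent} if its least period is $\ell$. Put
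\begin{align*}
\rho(\ell)&=1+\min\{D(\uu):\uu\in\{-1,1\}^\ell\text{ is non-recurrent}\},\\
\rho^*(\ell)&=1+\min\{D(\uu):\uu\in\{-1,1\}^\ell,\ \1^\top\uu=-1\}\qquad(\ell\text{ odd}).
\end{align*}
For $\ell>1$, the number $\rho(\ell)$ is the least rank of a non-recurrent $0/1$ circulant matrix of order $\ell$. Determining it is \emph{Ingleton's problem}. The number $\rho^*(\ell)$ is the least rank of $\CC_\uu$ under~(\ref{eq:sum}). Neither number changes if $\Z_\ell$ is replaced by $\Z_\ell\rtimes\Z_\ell^\times$; see Lemma~\ref{lem:dim}.

Throughout, $\phi$ is Euler's function, $\omega(n)$ is the number of distinct prime factors of $n$, and
\[
\ell=q_1\cdots q_m,\qquad q_j=p_j^{a_j},\qquad p_1<\dots<p_m
\]
is the factorization of $\ell$ into prime powers. Let $\epsilon_i=1$ if $a_i\ge2$, and $\epsilon_i=0$ otherwise. For $m\ge2$, Ingleton's quantity is
\[
\tau(\ell,p_i)=p_i+\epsilon_i\,\phi(q_i)+(p_i-1)\sum_{j\ne i}\phi(q_j).
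\]

The earlier results closest to ours are the following. For prime powers it is easily seen that $\rho(\ell)=1+\phi(\ell)$. Ingleton's result, in the form quoted in~\cite{KB}, is that $\rho(\ell)\ge\min_i\tau(\ell,p_i)$ for $\ell=pq^\beta$ with $p,q$ distinct odd primes. Kilpatrick and Bulutoglu proved $\rho^*(\ell)\ge1+\sum_j(q_j-1)$ and gave an improvement for $\ell=pq^\beta$. Chen~\cite{Chen} showed that $\rho^*(\ell)=\ell$ exactly when $\ell$ is a prime power or a product of two primes. The possible ranks when the entries are not restricted to two values are studied in~\cite{KPRS}.

Our first theorem extends Ingleton's bound to every odd length that is not a prime power, and settles the case of equality.

\begin{theorem}\label{thm:bound}
Let $\ell$ be odd and $m\ge2$. Then
\[
\rho(\ell)\ge\min_i\tau(\ell,p_i).
\]
Equality holds if and only if the minimum is attained at some prime $p_i\ge2m-1$.
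\end{theorem}

\begin{corollary}\label{cor:exact}
Let $m\ge2$ and $p_1\ge 2m-1$; this covers every odd $\ell$ with two distinct prime factors. Then $\rho(\ell)=\min_i\tau(\ell,p_i)$. If $\ell$ is also squarefree, then $\rho(\ell)=\tau(\ell,p_1)$.
\end{corollary}
\begin{proof}
Only the last assertion needs proof. For squarefree $\ell$, put $W=\sum_j(p_j-1)$. Then $\tau(\ell,p_i)=1+(p_i-1)(W+2-p_i)$, so
\[
\tau(\ell,p_i)-\tau(\ell,p_1)=(p_i-p_1)(W+3-p_i-p_1)>0\qquad\text{for }i>1.\qedhere
\]
\end{proof}

A typical integer has small prime factors, so Corollary~\ref{cor:exact} does not apply to it. Our main result gives the exact answer for such integers, odd or even. For $\ell>1$, let
\[
p=p_1,\qquad h=\min\{\lfloor p/2\rfloor,\ m-1\},
\]
and let $P_1>\dots>P_h$ be the $h$ largest primes dividing $\ell$. Define $R(1)=1$ and
\begin{equation}\label{eq:R}
\ell'=\frac{\ell}{pP_1\cdots P_h},\qquad
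R(\ell)=2\Big\lfloor\frac p2\Big\rfloor\sum_{j=1}^h(P_j-1)+p\,R(\ell').
\end{equation}

\begin{theorem}\label{thm:almost}
The positive integers $\ell$ with $\rho(\ell)=R(\ell)$ have natural density one.
\end{theorem}

The proof gives an explicit sufficient condition for each step of the recursion (Lemma~\ref{lem:peel}). For example, $\rho(105P)=2P+85$ for every prime $P\ge89$, whereas $\tau(105P,3)=2P+21$.

Our last theorem concerns the normalization~(\ref{eq:sum}). Put
\[
\sigma(\ell,p_i)=q_i+p_i\sum_{j\ne i}(q_j-1).
\]

\begin{theorem}\label{thm:sum}
Let $\ell$ be odd and $m\ge2$.
\begin{itemize}
\item[(i)] If $\uu\in\{-1,1\}^\ell$ and $\1^\top\uu$ is coprime to $\ell$, then $D(\uu)+1\ge\min_i\sigma(\ell,p_i)$.
\item[(ii)] If this minimum is attained at some $p_i\ge2m-1$, then $\rho^*(\ell)=\min_i\sigma(\ell,p_i)$.
\item[(iii)] For every $\varepsilon>0$, the odd $\ell$ with $|\rho^*(\ell)/(p_1p_m)-1|>\varepsilon$ have density zero.
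\end{itemize}
\end{theorem}

The new content of these theorems is in the lower bounds. In the matching constructions, the residue of a position modulo a small number selects which prime power is read. This is the addressing device familiar from Boolean functions~\cite{San}, and disjoint residue classes are used in a similar way in~\cite{Okh}. We claim no priority for the construction that attains $\tau(\ell,p_i)$.

Section~\ref{sec:background} collects the facts we need about Fourier components of binary vectors. The three theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:discussion} describes what they leave undecided.

\section{Background theory}\label{sec:background}

We regard a vector of length $\ell$ as a function on $\Z_\ell$, or as a periodic function on $\Z$. A frequency $k\in\Z_\ell$ \emph{occurs} in $\ff$ if
\[
\mu_k(\ff)=\sum_{x\in\Z_\ell}\ff(x)e^{2\pi ikx/\ell}\ne0.
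\]
The \emph{order} of $k$ is $\ell/(k,\ell)$. Let $r(\ff)$ be the number of frequencies that occur in $\ff$. This is the rank of $\CC_\ff$. For $d\mid\ell$, let $\ff_d$ be the orthogonal projection of $\ff$ onto the span of the characters of order $d$. Then $\ff=\sum_{d\mid\ell}\ff_d$, and $\ff_1$ is the mean of $\ff$. Put
\[
S(\ff)=\{d>1:\ d\mid\ell,\ \ff_d\ne0\}.
\]
Neither $r(\ff)$ nor $S(\ff)$ depends on which period of $\ff$ is taken as its length. The first lemma is standard; compare~\cite{KB}.

\begin{lemma}\label{lem:dim}
Let $\ff\in\Q^\ell$, and let $G=\Z_\ell$ or $G=\Z_\ell\rtimes\Z_\ell^\times$. Then
\[
\dim(\Conv(G\,\ff))=D(\ff)=\sum_{d\in S(\ff)}\phi(d).
\]
We have $r(\ff)=D(\ff)+1$ if $\1^\top\ff\ne0$, and $r(\ff)=D(\ff)$ otherwise. The least period of $\ff$ is $\lcm S(\ff)$.
\end{lemma}
\begin{proof}
The $\phi(d)$ coefficients of order $d$ are Galois conjugates, so all or none of them vanish. Hence the shifts of $\ff-\ff_1$ span the same complex space as the characters with orders in $S(\ff)$. This space is also invariant under $\Z_\ell^\times$. Since $\ff_1$ is the barycenter of the orbit, the dimension formula and the formula for $r(\ff)$ follow. Finally, a shift fixes $\ff$ if and only if it fixes each of these characters.
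\end{proof}

Identify $x\in\Z_\ell$ with $(x_1,\dots,x_m)\in\Z_{q_1}\times\dots\times\Z_{q_m}$. The component $\ff_d$ does not depend on $x_j$ when $p_j\nmid d$. A \emph{$j$-line} is a set obtained by fixing all coordinates except $x_j$. A \emph{$j$-fiber} is a coset of the subgroup of order $p_j$. Define
\[
T_{p_j}\ff=\sum_{d:\ q_j\mid d}\ff_d .
\]
A character is nontrivial on the subgroup of order $p_j$ exactly when $q_j$ divides its order. Therefore $\ff-T_{p_j}\ff$ is the average of $\ff$ over $j$-fibers.

The next two lemmas express the fact that our vectors take only two values. An argument of the first kind is used in~\cite[Section 5]{Chen}.

\begin{lemma}\label{lem:two}
If $g$ and $g'$ are real functions and $g(y)+g'(z)$ takes at most two values as $y$ and $z$ vary independently, then $g$ or $g'$ is constant.
\end{lemma}
\begin{proof}
Values $s<t$ of $g$ and $s'<t'$ of $g'$ give $s+s'<t+s'<t+t'$.
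\end{proof}

\begin{lemma}\label{lem:mean}
Let $g,g'$ be $\pm1$-valued functions on sets of coprime sizes $n,n'$. Suppose that $n$ is odd and $g$ is nonconstant. Then the means of $g$ and $g'$ have different absolute values.
\end{lemma}
\begin{proof}
Otherwise the mean of $g$ lies in $\frac1n\Z\cap\frac1{n'}\Z=\Z$ and in $(-1,1)$. So it is $0$, which is impossible for odd $n$.
\end{proof}

Let $\Gamma(\uu)$ be the graph on $\{1,\dots,m\}$ in which distinct $j,k$ are adjacent if $p_jp_k$ divides an element of $S(\uu)$.

\begin{lemma}\label{lem:conn}
If $\uu\in\{-1,1\}^\ell$ is non-recurrent, then $\Gamma(\uu)$ is connected.
\end{lemma}
\begin{proof}
Otherwise $\uu$ is a sum of two functions of disjoint sets of coordinates. Both are nonconstant because $\lcm S(\uu)=\ell$. This contradicts Lemma~\ref{lem:two}.
\end{proof}

\begin{lemma}\label{lem:occ}
Let $\uu\in\{-1,1\}^\ell$, let $P=p_j$ with $a_j=1$, and let $e\mid\ell/P$. Suppose that every multiple of $P$ in $S(\uu)$ divides $eP$. Then on each residue class modulo $e$, one of the following holds:
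\begin{itemize}
\item[(i)] $T_P\uu$ vanishes, and $\uu$ does not depend on $x_j$;
\item[(ii)] $\uu$ is a nonconstant function of $x_j$ alone.
\end{itemize}
\end{lemma}
\begin{proof}
On such a class, $T_P\uu$ is a function of $x_j$ with mean zero, and $\uu-T_P\uu$ does not depend on $x_j$. Apply Lemma~\ref{lem:two}.
\end{proof}

In case (ii) we say that $P$ \emph{occupies} the class.

\begin{lemma}\label{lem:count}
Let $p$ be a prime dividing $\ell$.
\begin{itemize}
\item[(i)] If $\ff$ vanishes outside $p\Z_\ell$ and $\vv(x)=\ff(px)$, then $r(\ff)=p\,r(\vv)$.
\item[(ii)] Let $\ell=pnN$ with $(N,pn)=1$, and let $\uu\in\Q^\ell$. Suppose that $\uu(px)=\vv(x)$ with $\vv$ of length $n$, and that on each nonzero class modulo $p$, $\uu(x)$ depends only on $x\bmod N$. Then
\[
D(\uu)=p\,D(\vv)+\sum_{d\in S(\uu),\ d\mid pN}\phi(d).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows from $\mu_k(\ff)=\mu_{k\bmod(\ell/p)}(\vv)$.

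For (ii), let $\ff$ agree with $\uu$ on $p\Z_\ell$ and vanish elsewhere. Since $\uu-\ff$ has period $pN$, we have $\uu_d=\ff_d$ whenever $d\nmid pN$. Regard $\ff$ as a vector of length $pn$, so that $\mu_k(\ff)=\mu_{k\bmod n}(\vv)$. The order of $k\in\Z_{pn}$ divides $pN$ if and only if $n\mid k$. Hence exactly $pD(\vv)$ frequencies of order not dividing $pN$ occur.
\end{proof}

The following well-known fact is also used in~\cite{Chen}.

\begin{lemma}\label{lem:pp}
If $p$ is prime and $g\colon\Z_{p^a}\to\Z$ has sum not divisible by $p$, then every frequency occurs in $g$.
\end{lemma}
\begin{proof}
The zero frequency occurs. If a coefficient of order $p^c>1$ vanished, then the cyclotomic polynomial $\Phi_{p^c}$ would divide $\sum_{0\le x<p^a}g(x)z^x$ in $\Z[z]$. Setting $z=1$ gives a contradiction, since $\Phi_{p^c}(1)=p$.
\end{proof}

The \emph{parts} of an integer are the prime powers that divide it exactly. Let $\ell$ be odd and put $b=p_1-1$. Then $\phi(p_1)=b$, while
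\begin{equation}\label{eq:gap}
\phi(d)\ge b+2\ge4\qquad\text{for every divisor }d\ne1,p_1\text{ of }\ell .
\end{equation}

\begin{lemma}\label{lem:phi}
Let $\ell$ be odd, $b=p_1-1$ and $d\mid\ell$. Let $\psi(d)$ be the sum of $\phi(Q)$ over the parts $Q\ne p_1$ of $d$.
\begin{itemize}
\item[(i)] If $\omega(d)\ge3$, then $\phi(d)>(b+1)\psi(d)+b$.
\item[(ii)] Suppose that $d$ has exactly two parts, neither equal to $p_1$, and is not squarefree. Then $\phi(d)>b\,\psi(d)+b$. If also $p_1\nmid d$, then $\phi(d)\ge(b+1)\psi(d)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) A product of two or more numbers, each at least $4$, is at least twice their sum. If $p_1$ is a part of $d$, this gives $\phi(d)\ge2b\,\psi(d)\ge(b+2)\psi(d)$. Otherwise set aside a part with least totient. The product of the other totients is at least twice their sum, and so at least $\psi(d)$. By~(\ref{eq:gap}), again $\phi(d)\ge(b+2)\psi(d)$. In both cases $\psi(d)>b$, and (i) follows.

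(ii) Let $y,y'$ be the totients of the parts, with $y$ belonging to a part that is not prime. Then $y\ge b^2+b$ and $y'\ge b+2$. Hence $(y-b)(y'-b)\ge2b^2>b^2+b$, which is the first inequality. If $p_1\nmid d$, then $y\ge(b+3)(b+2)$. Hence $(y-b-1)(y'-b-1)\ge(b+1)^2$, which is the second.
\end{proof}

\section{Main results}\label{sec:main}

A non-recurrent $\uu\in\{-1,1\}^\ell$ with $D(\uu)=\rho(\ell)-1$ is called a \emph{minimizer}. We first give the construction used for Theorems~\ref{thm:bound} and~\ref{thm:almost}.

For a power $Q>1$ of a prime $P$, let $g_Q\colon\Z_Q\to\{-1,1\}$ take the value $1$ exactly on $\{0,\dots,Q/P-1\}$. It has the same mean on every fiber, so $S(g_Q)=\{Q\}$. In particular $\rho(Q)=1+\phi(Q)$.

\begin{lemma}\label{lem:upper}
Let $p$ be any prime and $1\le h\le\lfloor p/2\rfloor$. Let $\ell=pnQ_1\cdots Q_h$, where the $Q_j>1$ are powers of distinct primes not dividing $pn$. Then
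\[
\rho(\ell)\le2\Big\lfloor\frac p2\Big\rfloor\sum_{j=1}^h\phi(Q_j)+p\,\rho(n).
\]
\end{lemma}
\begin{proof}
Let $\vv$ be a minimizer of length $n$, and put $\uu(px)=\vv(x)$. If $p=2$, put $\uu(x)=g_{Q_1}(x)$ for odd $x$. If $p$ is odd, put $\uu(x)=\pm g_{Q_j}(x)$ for $x\equiv\pm j\pmod p$ and $1\le j\le h$, and put $\uu(x)=1$ on the remaining classes.

Let $N=Q_1\cdots Q_h$. The elements of $S(\uu)$ that divide $pN$ are the numbers $pQ_j$, possibly $p$, and also $Q_1$ when $p=2$. Lemma~\ref{lem:count}(ii) now gives the stated bound for $D(\uu)+1$.

The least period $t$ of $\uu$ is a multiple of each $pQ_j$. Then $t/p$ is a period of $\vv$, so $n\mid t/p$. Hence $t=\ell$.
\end{proof}

Call $q_i$ \emph{isolated} in $\uu$ if it is the only multiple of $q_i$ in $S(\uu)$.

\begin{lemma}\label{lem:iso}
Let $\ell$ be odd and $m\ge2$. Let $\uu\in\{-1,1\}^\ell$ be non-recurrent, with $q_i$ isolated. Then $a_i\ge2$, and the following hold.
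\begin{itemize}
\item[(i)] $p_i^a\in S(\uu)$ for some $a$ with $1\le a<a_i$.
\item[(ii)] Let $e>1$ divide $\ell/q_i$. If $p_i^ae\in S(\uu)$ for some $a\ge0$, then $p_i^ae\in S(\uu)$ for some $a\ge1$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a residue class modulo $q_i/p_i$. On it, $x_i$ takes $p_i$ values, $T_{p_i}\uu=\uu_{q_i}$ is a function of $x_i$ with mean zero, and $\uu-T_{p_i}\uu$ does not depend on $x_i$. By Lemma~\ref{lem:two}, on this class $\uu$ is either a nonconstant function of $x_i$ alone, or independent of $x_i$. Classes of the first kind exist because $\uu_{q_i}\ne0$. Classes of the second kind exist because $\uu$ does not have period $q_i$. In particular $a_i\ge2$.

By Lemma~\ref{lem:mean}, classes of different kinds have different means. The class means are the values of $\sum_{0\le a<a_i}\uu_{p_i^a}$, and (i) follows.

For (ii), consider the nonzero function $\sum_{a\ge0}\uu_{p_i^ae}$. For each fixed $x_i$, it is the component of order $e$ of $\uu$ as a function of the other coordinates. It therefore vanishes on a class of the first kind. So it depends on $x_i$, and cannot equal $\uu_e$.
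\end{proof}

Several of the arguments below assign nonnegative \emph{charges} to elements of $S(\uu)$. The \emph{surplus} of $d$ is $\phi(d)$ minus the total charge on $d$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:bound}]
Let $\uu\in\{-1,1\}^\ell$ be non-recurrent. Write $S=S(\uu)$ and $w_j=\phi(q_j)$. We claim that there is an index $i$ with $D(\uu)+1\ge\tau(\ell,p_i)$, such that equality implies
\begin{equation}\label{eq:star}
S=\{p_i,q_i\}\cup\{p_iq_j:j\ne i\}.
\end{equation}

\emph{Case 1: some $q_i$ is isolated.} Let $E$ be the set of divisors $e>1$ of $\ell/q_i$ such that $p_i^ae\in S$ for some $a$. By Lemma~\ref{lem:iso},
\[
D(\uu)\ge w_i+(p_i-1)+(p_i-1)\sum_{e\in E}\phi(e).
\]
Each $q_j$ with $j\ne i$ divides an element of $E$. The $w_j$ are even and at most one of them equals $2$. So $\phi(e)\ge\sum_{j:\,q_j\mid e}w_j$, with equality only when $e$ is one of the $q_j$. This proves the claim in Case 1.

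\emph{Case 2: no $q_i$ is isolated.} Put $p=p_1$ and $b=p-1$. For each $j$ with $q_j\ne p$, choose a proper multiple $d_j\in S$ of $q_j$. If $a_j=1$, then $j\ne1$, and we require in addition that $p_k\mid d_j$ for some $k$ closer to $1$ than $j$ in $\Gamma(\uu)$. This is possible by Lemma~\ref{lem:conn}. Charge $bw_j$ to $d_j$. The total charge is at least $\tau(\ell,p)-1-b$.

We examine the surplus of each $d\in S$.
\begin{itemize}
\item If $d$ is not charged, its surplus is $b$ for $d=p$ and exceeds $b$ otherwise.
\item If $\omega(d)\ge3$, its surplus exceeds $b$ by Lemma~\ref{lem:phi}(i).
\item If $d=q_jQ$ has two parts and is charged by $j$ only, its surplus is $w_j(\phi(Q)-b)$. This is $0$ for $Q=p$ and exceeds $b$ otherwise.
\item If $d=q_jq_k$ is charged by both $j$ and $k$, then $d$ is not squarefree, because $j$ and $k$ cannot each be closer to $1$ than the other. Its surplus exceeds $b$ by Lemma~\ref{lem:phi}(ii).
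\end{itemize}
Suppose that $D(\uu)+1\le\tau(\ell,p)$. All surpluses are nonnegative, so none exceeds $b$. Hence $S\subseteq\{p\}\cup\{pq_j:j\ne1\}$. Since $\lcm S=\ell$, we get $a_1=1$ and $pq_j\in S$ for all $j\ne1$.

If $p\notin S$, then the mean of $\uu$ on every $1$-line, and on every class modulo $p$, equals $\uu_1$. These sets have the coprime sizes $p$ and $\ell/p$, and $\uu$ is nonconstant on some $1$-line. This contradicts Lemma~\ref{lem:mean}. So~(\ref{eq:star}) holds with $i=1$, and $D(\uu)+1=\tau(\ell,p)$. This proves the claim, and with it the lower bound.

\emph{Equality.} Suppose that $D(\uu)+1=\min_k\tau(\ell,p_k)$. Then the index $i$ in the claim attains the minimum, and~(\ref{eq:star}) holds. On a class modulo $p_i$, the vector $\uu$ is a function of $x_i$ plus the functions $\uu_{p_iq_j}$, where $\uu_{p_iq_j}$ depends only on $x_j$ and has mean zero. By Lemma~\ref{lem:two}, at most one $\uu_{p_iq_j}$ is nonzero on the class. For fixed $x_j$, the values of $\uu_{p_iq_j}$ on the $p_i$ classes add up to zero. So each $\uu_{p_iq_j}$ is nonzero on at least two classes. Therefore $p_i\ge2(m-1)$, and $p_i\ge2m-1$ as $p_i$ is odd.

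Conversely, let $p_i\ge2m-1$. Lemma~\ref{lem:upper} with $p=p_i$, $n=q_i/p_i$ and $h=m-1$ gives $\rho(\ell)\le\tau(\ell,p_i)$.
\end{proof}

We turn to the recursion~(\ref{eq:R}) and use its notation $p,h,P_j,\ell'$. Call $\ell$ \emph{lacunary} if
\[
\omega(\ell)\ge\lfloor p/2\rfloor+2,\qquad P_j^2\nmid\ell\ \ (1\le j\le h),\qquad P_h>p\,\rho(\ell').
\]
In this case $h=\lfloor p/2\rfloor$ and $\ell'\ge3$.

Call $\ell$ \emph{good} if every minimizer of length $\ell$ has nonzero sum. Every odd length is good. If $\ell$ is good, then by Lemma~\ref{lem:dim},
\begin{equation}\label{eq:good}
r(\vv)\ge\rho(\ell)\qquad\text{for every non-recurrent }\vv\in\{-1,1\}^\ell .
\end{equation}

\begin{lemma}\label{lem:peel}
Let $\ell$ be lacunary and $\ell'$ good. If $6\mid\ell$, suppose that $\ell'$ is lacunary as well. Then $\ell$ is good and
\begin{equation}\label{eq:peel}
\rho(\ell)=2h\sum_{j=1}^h(P_j-1)+p\,\rho(\ell').
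\end{equation}
\end{lemma}
\begin{proof}
Put $z_j=P_j-1$ and $N=P_1\cdots P_h$. Let $\uu$ be a minimizer of length $\ell$, and let $S^*$ be the set of elements of $S(\uu)$ that are divisible by some $P_j$. Lemma~\ref{lem:upper} gives ``$\le$'' in~(\ref{eq:peel}). Since $z_h\ge p\rho(\ell')$, it follows that
\begin{equation}\label{eq:budget}
\sum_{d\in S^*}\phi(d)\le D(\uu)<2h\sum_jz_j+z_h.
\end{equation}
As $\rho(\ell)=D(\uu)+1\ge r(\uu)$, both assertions will follow once we prove
\begin{equation}\label{eq:goal}
r(\uu)\ge2h\sum_jz_j+p\,\rho(\ell').
\end{equation}

\emph{Case 1: $p$ is odd.} Here $2h=p-1$. Let $d\in S^*$ be composite and not of the form $pP_j$. Then
\[
\phi(d)\ge p\sum_{j:\,P_j\mid d}z_j\ge z_h+2h\sum_{j:\,P_j\mid d}z_j .
\]
If only one $P_j$ divides $d$, the first inequality follows from~(\ref{eq:gap}). If several do, it holds because a product of two or more numbers, each at least $2p$, is at least $p$ times their sum.

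By Lemma~\ref{lem:conn}, each $P_j$ divides a composite element of $S^*$. Also $\phi(pP_j)=2hz_j$. So the composite elements contribute at least $2h\sum_jz_j$ to the left side of~(\ref{eq:budget}), and a prime element would contribute at least $z_h$ more. Hence~(\ref{eq:budget}) forces
\[
S^*=\{pP_1,\dots,pP_h\}.
\]

Apply Lemma~\ref{lem:occ} with $e=p$. For a fixed residue modulo $P_j$, the values of $T_{P_j}\uu=\uu_{pP_j}$ on the classes modulo $p$ add up to zero. So each $P_j$ occupies at least two classes. No class is occupied by two primes. Not every class is occupied, since $\uu$ does not have period $pN$. As $p=2h+1$, exactly one class is unoccupied. After a shift, we may assume that it is the zero class.

Then $\uu(px)=\vv(x)$ for a vector $\vv$ of length $\ell'$. If $\vv$ has period $n$, then $\uu$ has period $pnN$. Thus $\vv$ is non-recurrent. By Lemma~\ref{lem:mean}, the means of $\uu$ on the zero class and on an occupied class differ, so $p\in S(\uu)$. The sum of $\uu$ is nonzero as $\ell$ is odd. Lemma~\ref{lem:count}(ii) now gives
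\begin{equation}\label{eq:rank}
r(\uu)=p\,D(\vv)+p+2h\sum_jz_j,
\end{equation}
and~(\ref{eq:goal}) follows.

\smallskip
From now on $p=2$ and $h=1$. Write $P=P_1$ and $z=z_1$. By~(\ref{eq:budget}), the set $E=\{e:eP\in S^*\}$ satisfies $\sum_{e\in E}\phi(e)\le2$. So either $E\subseteq\{1,2\}$, or $E$ is one of $\{4\}$, $\{3\}$, $\{6\}$.

\emph{Case 2: $E\subseteq\{1,2\}$.} The prime $P$ occupies exactly one class modulo $2$, because $T_P\uu\ne0$ and $\ell>2P$. So $T_P\uu$ vanishes on just one class, which forces $E=\{1,2\}$. We obtain a non-recurrent $\vv$ of length $\ell'$ as in Case 1. By Lemma~\ref{lem:mean}, the two class means have different absolute values. Hence the frequencies of orders $1$ and $2$ both occur, and~(\ref{eq:rank}) holds again.

\emph{Case 3: $E=\{4\}$.} The function $T_P\uu$ changes sign when $x$ is replaced by $x+2P$. Since $\ell>4P$, not all classes modulo $4$ are occupied. After a shift, the occupied classes are $1$ and $3$. On them $\uu$ equals nonconstant functions $g$ and $g'$ of $x\bmod P$, and $g+g'$ is constant. Since both are $\pm1$-valued, $g'=-g$.

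On the even class, $\uu(2x)=\vv(x)$ with $\vv$ of length $\ell'$. If $\vv$ has least period $n$, then $\uu$ has period $\lcm(2n,4)P$. Hence $\lcm(n,2)=\ell'$. So either $\vv$ is non-recurrent, or $n=\ell'/2$ is odd and $(-1)^x\vv(x)$ is non-recurrent. Multiplication by $(-1)^x$ preserves $r$, so $r(\vv)\ge\rho(\ell')$ by~(\ref{eq:good}).

Write $\uu-T_P\uu=\ff+\ff'$, with $\ff$ supported on the even class and $\ff'$ on the odd class. By Lemma~\ref{lem:count}(i), $r(\ff)=2r(\vv)$. Since $g'=-g$, only frequencies of order $4$ can occur in $\ff'$. At these frequencies the coefficients of $\ff'$ are purely imaginary and those of $\ff$ are real. So every frequency of $\ff$ occurs in $\ff+\ff'$. Adding the $2z$ frequencies of $T_P\uu$ gives~(\ref{eq:goal}).

\emph{Case 4: $E=\{3\}$ or $E=\{6\}$.} We show that this case is impossible. Here $6\mid\ell$, so $\ell'$ is lacunary and divisible by $3$. Its least prime factor is $2$ or $3$. Let $P'>3$ be its largest prime factor, and put $z'=P'-1$. Lemma~\ref{lem:upper} and the lacunarity of $\ell'$ give $\rho(\ell')\le3z'$.

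One of $T_P\uu$ and $(-1)^xT_P\uu$ has only frequencies of order $3P$. As in Case 1, the classes modulo $6$ occupied by $P$ therefore cover at least two classes modulo $3$. On these classes $T_{P'}\uu$ vanishes. After a shift, the nonzero function $T_{P'}\uu$ is supported on $3\Z_\ell$. With $\vv(x)=\uu(3x)$, Lemma~\ref{lem:count}(i) gives $r(T_{P'}\uu)=3\,r(T_{P'}\vv)$.

Suppose that $r(T_{P'}\vv)<2z'$. Then $S(\vv)$ contains just one multiple $eP'$ of $P'$, and $e\in\{1,2\}$. So in $\vv$ the prime $P'$ occupies every class modulo $e$, and $\vv$ has period $2P'$. Then $\uu$ has period $6PP'$, so $\ell'\mid3P'$. This contradicts $\omega(\ell')\ge3$. Consequently
\[
D(\uu)\ge2z+6z'\ge2z+2\rho(\ell')\ge\rho(\ell),
\]
which is impossible for a minimizer.
\end{proof}

We next show that almost every integer stays lacunary until Corollary~\ref{cor:exact} applies. We use three classical results, all found in~\cite[Chapter 22]{HW}:
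\begin{itemize}
\item Chebyshev's bound: there are $O(t/\log t)$ primes up to $t$.
\item Mertens' estimate: $\sum_{p\le t}1/p=\log\log t+c+O(1/\log t)$ for a constant $c$.
\item The Hardy--Ramanujan theorem: $\omega(\ell)$ has normal order $\log\log\ell$.
\end{itemize}

\begin{lemma}\label{lem:anat}
Let $L=\log\log X$ and $Y=\exp(L^2)$. As $X\to\infty$, all but $o(X)$ integers $\ell\le X$ have the following properties.
\begin{itemize}
\item[(a)] $\omega(\ell)\le2L$, and at least $L/2$ distinct prime factors of $\ell$ exceed $Y$.
\item[(b)] The prime factors of $\ell$ that are at most $4L$, counted with multiplicity, have sum at most $L/8$.
\item[(c)] No prime greater than $4L$ divides $\ell$ twice.
\item[(d)] $\ell$ has a prime factor at most $4L$, and a prime factor $s$ with $4L<s\le\sqrt{\log X}$.
\item[(e)] Any two prime factors $P>P'>Y$ of $\ell$ satisfy $P>P'\log X$.
\end{itemize}
\end{lemma}
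\begin{proof}
The average number of prime factors up to $Y$ is $O(\log L)$. Markov's inequality and the Hardy--Ramanujan theorem give (a). The average of the sum in (b) is at most $\sum_{p\le4L}p/(p-1)=O(L/\log L)$, which gives (b). Property (c) fails for at most $X\sum_{p>4L}p^{-2}=o(X)$ integers.

For each of the two ranges in (d), the sum of the reciprocals of the primes tends to infinity, and the product of the primes is $X^{o(1)}$. So (d) follows from the Chinese remainder theorem.

Finally, the number of integers for which (e) fails is at most
\[
X\sum_{P'>Y}\frac1{P'}\sum_{P'<P\le P'\log X}\frac1P\ \ll\ X\sum_{P'>Y}\frac{L}{P'\log P'}\ \ll\ \frac{XL}{\log Y}=\frac XL.\qedhere
\]
\end{proof}

By (b) and (c), every part of such an $\ell$ that is not prime is at most $e^{L/8}<Y$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:almost}]
Let $X$ be large and let $\ell$ satisfy (a)--(e). Put $\ell_0=\ell$, and put $\ell_{k+1}=\ell_k'$ as long as $\ell_k$ has a prime factor at most $4L$. Let $\ell_K$ be the last term. Each step removes one copy of the least prime $p$ and at most $p/2$ of the largest primes. By (b), at most $L/16$ of the largest primes are removed in all. By (a), these all exceed $Y$, and every $\ell_k$ is still divisible by $s$ and by a prime greater than $Y$.

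The number $\ell_K$ is squarefree. It has at least two prime factors, and all of them exceed $4L\ge2\omega(\ell_K)$. Let $p$ be the least of them. Then $\ell_K'=1$, and Corollary~\ref{cor:exact} gives
\[
\rho(\ell_K)=\tau(\ell_K,p)=R(\ell_K).
\]
Also $\ell_K$ is good, being odd.

We check that $\ell_k$ is lacunary for $k<K$. The first two conditions follow from the first paragraph and (c). Let $P'>Y$ be the largest prime factor of $\ell_{k+1}$. It is also the largest part of $\ell_{k+1}$. Apply Lemma~\ref{lem:upper} to $\ell_{k+1}$ with the prime $s$ and $n=1$. This is allowed because $s>4L$, and it gives
\[
\rho(\ell_{k+1})\le2LsP'.
\]
Let $p$ and $P_h$ refer to $\ell_k$. By (d) and (e),
\[
p\,\rho(\ell_{k+1})\le8L^2\sqrt{\log X}\,P'<P'\log X<P_h .
\]
So $\ell_k$ is lacunary. If $6\mid\ell_k$, then $3\mid\ell_{k+1}$, so $k+1<K$ and $\ell_{k+1}$ is lacunary too.

By Lemma~\ref{lem:peel} and downward induction on $k$, every $\ell_k$ is good and satisfies $\rho(\ell_k)=R(\ell_k)$.
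\end{proof}

Theorem~\ref{thm:sum} requires a construction with a prescribed sum.

\begin{lemma}\label{lem:host}
Let $\ell=AQ_1\cdots Q_t$ be odd, with pairwise coprime factors. Let $C_1,\dots,C_t$ be pairwise disjoint residue classes whose moduli $k_j$ divide $A$ and satisfy $\sum_j1/k_j<1/2$. Then
\[
\rho^*(\ell)\le A+\sum_jk_j(Q_j-1).
\]
\end{lemma}
\begin{proof}
Put $\kappa=\sum_j1/k_j$. Since $A$ is odd, $\kappa\le\frac12-\frac1{2A}$. Choose integers $n_j$ with $0\le n_j<Q_j$ and
\[
n_j\frac{\ell}{k_jQ_j}\equiv\frac{\ell+1}2\pmod{Q_j}.
\]
Then there is an integer $B$ with
\[
\frac{\ell+1}2=\sum_jn_j\frac{\ell}{k_jQ_j}+B\,\frac\ell A .
\]
We have $0<\frac12-\kappa\le B/A\le\frac12+\frac1{2\ell}\le1-\kappa$. So we can choose $B$ classes modulo $A$ that are disjoint from all the $C_j$.

Put $\uu(x)=-1$ on these $B$ classes, and also when $x\in C_j$ and $x\bmod Q_j\in\{0,\dots,n_j-1\}$. Put $\uu(x)=1$ elsewhere. Then $\1^\top\uu=-1$. The vector $\uu$ is a sum of a function of period $A$ and functions of periods $k_jQ_j$. At most $A$ of its frequencies have order dividing $A$, and the $j$th function contributes at most $k_j(Q_j-1)$ others.
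\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:sum}]
(i) Write $S=S(\uu)$, $w_j=\phi(q_j)$ and $b=p_1-1$. Sum $\uu$ over all coordinates except $x_j$ and apply Lemma~\ref{lem:pp}. This shows that $S$ contains every prime power greater than $1$ that divides $\ell$. So $\uu$ is non-recurrent, and
\[
D(\uu)=\sum_j(q_j-1)+M,\qquad\text{where}\quad M=\sum_{d\in S,\ \omega(d)\ge2}\phi(d).
\]
It suffices to show that $M\ge M_i$ for some $i$, where $M_i=(p_i-1)\sum_{j\ne i}(q_j-1)$. Since $w_j/q_j\ge b/(b+1)$, we have
\begin{equation}\label{eq:wq}
bq_j\le(b+1)w_j\qquad\text{for all }j.
\end{equation}

\emph{Case 1: some $q_i$ is isolated.} Apply Lemma~\ref{lem:iso}(ii) to each prime power $e>1$ dividing $\ell/q_i$. This gives $M\ge M_i$.

\emph{Case 2: no part of $\ell$ is isolated, and for some $i\ne1$ with $a_i\ge2$ the vector $\uu$ is nonconstant on every $i$-line.} We claim that for each $k\ne i$, some $d_k\in S$ is divisible by $p_iq_k$. Suppose not. Then $T_{p_k}\uu$ does not depend on $x_i$. Choose $x,x'$ in one $k$-fiber with $\uu(x)-\uu(x')=2$. This difference equals $T_{p_k}\uu(x)-T_{p_k}\uu(x')$, so it remains $2$ when the common $i$th coordinate varies. Then $\uu=1$ on the $i$-line through $x$, a contradiction.

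Let $J=\{k\ne i:q_k\ne p_1\}$ and $W=\sum_{k\in J}w_k$. Choose a proper multiple $d^*\in S$ of $q_i$. Charge $(p_i-1)w_k$ to $d_k$ for each $k\in J$, and charge $bw_i$ to $d^*$.

To see that no surplus is negative, fix $d$ and let $V$ be the sum of the $w_k$ with $k\in J$ and $d_k=d$. If $d\ne d^*$, then $\phi(d)\ge(p_i-1)V$. If $d=d^*$ and $V=0$, then $\phi(d)\ge bw_i$. If $d=d^*$ and $V>0$, then $V\ge b+2$ and
\[
\phi(d)\ge w_iV\ge(p_i-1)V+bw_i ,
\]
because $(w_i-p_i+1)(V-b)\ge2(p_i-1)^2\ge b(p_i-1)$. Therefore
\[
M\ge(p_i-1)W+bw_i .
\]

Suppose that $W\ge b(q_i/p_i-1)$. By $p_i-1\ge b+2$ and~(\ref{eq:wq}),
\[
M\ge b\sum_{k\in J}q_k+W+bw_i\ge b\sum_{k\in J}q_k+b(q_i-1)\ge M_1 .
\]
Otherwise $bw_i=(p_i-1)\,bq_i/p_i>(p_i-1)(W+b)$. Since $2w_k\ge q_k-1$, we get $M>(p_i-1)(2W+b)\ge M_i$.

\emph{Case 3: for every $j\ne1$ with $a_j\ge2$, the vector $\uu$ is constant on some $j$-line.} Fix such a $j$. The sum of $\uu$ over a constant $j$-line is divisible by $p_j$. The sum over some other $j$-line is not, because $p_j\nmid\1^\top\uu$. Pass from one line to the other by changing one coordinate at a time. We find two $j$-lines that differ only in one coordinate $k=k(j)$ and whose sums are incongruent modulo $p_j$.

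Apply Lemma~\ref{lem:pp} to the difference of the restrictions of $\uu$ to these two lines. The components $\uu_d$ with $p_k\nmid d$ cancel in this difference. So for each $a$ with $1\le a\le a_j$, there is $d_{j,a}\in S$ that has $p_j^a$ as a part and is divisible by $p_{k(j)}$.

Each $j\ne1$ now places charges of total $b(q_j-1)$, as follows.
\begin{itemize}
\item If $a_j\ge2$ and $k(j)=1$, it charges $b\,\phi(p_j^a)$ to $d_{j,a}$ for every $a$.
\item If $a_j\ge2$ and $k(j)\ne1$, it charges $b(q_j-1)$ to $d_{j,a_j}$.
\item If $a_j=1$, it charges $b(p_j-1)$ to an element of $S$ divisible by $p_jp_k$, for some $k$ closer to $1$ than $j$ in $\Gamma(\uu)$.
\end{itemize}
The total charge is $M_1$. An index $j$ charges a given $d$ at most once. By~(\ref{eq:wq}), that charge is at most $(b+1)\phi(Q)$, where $Q$ is the part of $d$ divisible by $p_j$.

If $\omega(d)\ge3$, the surplus of $d$ is nonnegative by Lemma~\ref{lem:phi}(i). Let $\omega(d)=2$. If $p_1\mid d$, then $d$ carries at most one charge, and that charge is $b\,\phi(Q)\le\phi(d)$. If $p_1\nmid d$ and $d$ carries one charge, then~(\ref{eq:gap}) shows that the surplus is nonnegative. If $p_1\nmid d$ and $d$ carries two charges, then $d=q_jq_k$. It is not squarefree, because $j$ and $k$ cannot each be closer to $1$ than the other. So Lemma~\ref{lem:phi}(ii) applies. Hence $M\ge M_1$, and (i) is proved.

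(ii) Apply Lemma~\ref{lem:host} with $A=q_i$ and $m-1$ distinct classes modulo $p_i$. This gives $\rho^*(\ell)\le\sigma(\ell,p_i)$, and (i) gives the reverse inequality.

(iii) Let $\ell\le X$ be odd and satisfy (a)--(e). For $i<m$ we have $\sigma(\ell,p_i)\ge p_1(p_m-1)$, and also $\sigma(\ell,p_m)\ge p_1p_m$. By (i), $\rho^*(\ell)\ge p_1(p_m-1)$.

For the upper bound, apply Lemma~\ref{lem:host} with $A=q_1s$. Assign to $p_m$ the class $1$ modulo $p_1$. To the other parts of $\ell/A$, of which there are fewer than $2L$, assign distinct classes modulo $p_1s$ inside the zero class modulo $p_1$. The sum of the reciprocals of the moduli is at most $\frac13+\frac{2L}{3s}<\frac12$. By (e), each of these other parts is less than $p_m/\log X$. Hence
\[
\rho^*(\ell)\le q_1s+p_1p_m+\frac{2Ls\,p_1p_m}{\log X}=(1+o(1))\,p_1p_m .\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorems~\ref{thm:bound} and~\ref{thm:almost} leave the exact value of $\rho(\ell)$ undetermined on a set of lengths of density zero. The recursion~(\ref{eq:R}) does have exceptions: $R(9)=9$, whereas $\rho(9)=7$. Our proof of the recursion uses wide gaps between the large prime factors. It does not cover lengths that have small prime factors together with many large ones of comparable size. For a typical odd length, we have determined $\rho^*(\ell)$ only asymptotically.

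Our results concern binary vectors in general, and we make no claim about the conjecture of~\cite{KB} for LPs. They do show how far an argument can go without the autocorrelation equations. If $\uu$ belongs to an LP, then $|\mu_k(\uu)|^2\le2\ell+2$ for $k\ne0$~\cite{FGS}. These numbers have sum $\ell^2-1$, so $D(\uu)\ge(\ell-1)/2$. By Theorem~\ref{thm:sum}(iii), for almost all odd $\ell$, binary entries and the constraint~(\ref{eq:sum}) force a dimension of only $(1+o(1))p_1p_m$, which is $o(\ell)$.

\begin{thebibliography}{9}

\bibitem{Chen}
Z.~Chen, On nonsingularity of circulant matrices, arXiv:1810.09893 (2018).

\bibitem{FGS}
R.~J. Fletcher, M.~Gysin and J.~Seberry, Application of the discrete Fourier transform to the search for generalised Legendre pairs and Hadamard matrices, \emph{Australas. J. Combin.} 23 (2001), 75--86.

\bibitem{HW}
G.~H. Hardy and E.~M. Wright, \emph{An Introduction to the Theory of Numbers}, 6th ed., Oxford University Press, 2008.

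\bibitem{Ing}
A.~W. Ingleton, The rank of circulant matrices, \emph{J. London Math. Soc.} 31 (1956), 445--460.

\bibitem{KB}
K.~N. Kilpatrick and D.~A. Bulutoglu, The dimension of an orbitope based on a solution to the Legendre pair problem, arXiv:2301.01839 (2023).

\bibitem{KPRS}
S.~Kreczman, L.~Prigioniero, E.~Rowland and M.~Stipulanti, Magic numbers in periodic sequences, arXiv:2304.03268 (2023).

\bibitem{Okh}
A.~Okhotin, Unambiguous finite automata over a unary alphabet, \emph{Inform. and Comput.} 212 (2012), 15--36.

\bibitem{San}
S.~Sanyal, Fourier sparsity and dimension, \emph{Theory of Computing} 15 (2019), article 11.

\end{thebibliography}

\end{document}
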